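\documentclass[11pt]{amsart}
\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tS}{\widetilde{S}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
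\DeclareMathOperator{\Pol}{Pol}

\title{A M{\"u}ntz--Sz{\'a}sz theorem for Brownian signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine which levels of the Stratonovich signature of time-extended Brownian motion are needed for universal approximation. For $1<p<\infty$, time-independent linear functionals acting only on the levels in a set $A$ are dense among the $p$-integrable adapted processes on a finite horizon if and only if the reciprocals of the positive elements of $A$ have a divergent sum. If the sum converges, not even geometric Brownian motion can be approximated. Without time extension, $L^p$-density at a fixed time requires $A$ to have positive upper density. Moreover, $M$ freely chosen levels approximate the Riemann--Liouville process of index $H\in(0,1)\setminus\{1/2\}$ at the exact rate $M^{-2H}$. The lower bounds rest on a trace inequality for multiple Wiener integrals with polynomial kernels.
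\end{abstract}

\maketitle

\section{Introduction}

Signature models describe a stochastic process as a fixed linear combination of iterated integrals of a driving noise; see, e.g., \cite{CGS}. Their use is justified by universal approximation theorems. Building on \cite{CST}, Ceylan and Pr{\"o}mel \cite{CP} formulated two such theorems in $L^p$, one for functionals of the whole path and one for non-anticipative functionals. For a Brownian motion $W$, the second one states that a $p$-integrable adapted process, for instance the solution of a stochastic differential equation, can be approximated by processes $t\mapsto\boldsymbol\ell(\widehat{\mathbb W}_t)$. Here $\widehat{\mathbb W}$ is the Stratonovich signature of $(t,W_t)$, and the linear functional $\boldsymbol\ell$ does not depend on time.

We ask how much of the signature this conclusion requires. Suppose that $\boldsymbol\ell$ may only act on the levels in a set $A\subseteq\N_0$. At a fixed time $T$ every infinite set $A$ is sufficient, since multiplication by the constant $T$ moves a coordinate to the next level. For processes there are no such identities, because the signature coordinates are linearly independent.

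Our first contribution is the answer for processes (Theorem~\ref{thm: muntz}). In every dimension and for $1<p<\infty$, universality holds if and only if
\begin{equation}\label{eq: muntz}
  \sum_{n\in A\setminus\{0\}}\frac1n=\infty.
\end{equation}
If the sum converges, a process with a stochastic Taylor expansion can be approximated only if this expansion vanishes at all levels outside $A$ (Corollary~\ref{cor: gaps}). These are analogues on Wiener space of the theorems of M{\"u}ntz--Sz{\'a}sz and Clarkson--Erd{\H o}s; see \cite[Section~4.2]{BE} and \cite{CE}.

The substance of the result is the necessity of \eqref{eq: muntz}, for which the two obvious arguments fail. For uniform approximation on a space of paths one could restrict to the dilations of a single path, along which level $n$ is a monomial of degree $n$. Dilating $(t,W_t)$, however, changes the volatility, and the resulting laws are mutually singular. For It{\^o} signatures one could take expectations. In the Stratonovich case, level $n$ spans $t^{n-2j}(W^1_t)^{2j}$, so its expectations contain all integer powers of $t$ between $n/2$ and $n$, and these are total for every infinite $A$. Both failures stem from the quadratic variation, a second clock which scales differently from time. Such a clock can change the answer: if the deterministic component $t^2$ is added to the path, every infinite set of levels is universal (Example~\ref{ex: second clock}). We have to show that the signature cannot exploit the quadratic variation in the same way. The quantitative reason is the trace inequality in Proposition~\ref{prop: trace}.

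Our second contribution concerns the time extension. Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite{CFL} strengthened the fixed-time theorem of \cite{CP} by removing it. We show that this has a price: for $1<p<\infty$, a positive proportion of all levels is then needed, although in dimension $d\ge2$ a third of them may still be dropped (Theorem~\ref{thm: no time}). Thus, with time extension, the squares are enough levels for random variables but not for processes. The primes are enough for processes, but without time extension they do not even suffice for random variables. Finally, Theorem~\ref{thm: sparse} shows that for the Riemann--Liouville process no choice of $M$ levels, however high, has a better rate than truncation at level $M$.

Among earlier works on discarding signature coordinates, the closest are \cite{DT} and \cite{BJA}, which identify the exact linear relations at a fixed time. Sparse selection is studied from a statistical viewpoint in \cite{GWZZ}. Rates of approximation in \cite{HSSWZ} and \cite{ABPR} concern truncation, and \cite[Theorem~19.5]{Zhao} determines the admissible weights for global approximation when all levels are available. We are not aware of an earlier density criterion for prescribed sets of levels under the Wiener measure. In one variable, the passage from \eqref{eq: muntz} to density conditions on unbounded domains goes back to Fuchs \cite{Fuchs}. The use of smooth compactly supported test functions in M{\"u}ntz problems is classical as well; see \cite{LK}.

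\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: prelim} fixes the notation and relates signature levels to the Wiener chaos. Section~\ref{sec: estimates} proves the trace inequality and uses it to separate the levels of a lacunary functional. The approximation theorems are derived in Section~\ref{sec: approx}. Appendix~\ref{sec: appendix} contains an estimate for polynomials on a simplex.

\section{Preliminaries}\label{sec: prelim}

Throughout, $d\in\N=\{1,2,\ldots\}$ and $p\in(1,\infty)$ are fixed, and $W$ is a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Background material can be found in \cite{Janson,KP}.

\subsection{Essentials on Brownian signatures}

For $T>0$, let $\cH^p_T$ be the space of progressively measurable processes $Y$ with
\begin{equation*}
  \|Y\|_{\cH^p_T}^p:=\E\Bigl[\int_0^T|Y_t|^p\dd t\Bigr]<\infty.
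\end{equation*}
Set $W^0_t:=t$. For a word $I=i_1\cdots i_n$ in the letters $0,\ldots,d$, of length $|I|=n$, let
\begin{equation*}
  S^I_t:=\langle e_I,\widehat{\mathbb W}_t\rangle=\int_{0<t_1<\cdots<t_n<t}\circ\dd W^{i_1}_{t_1}\cdots\circ\dd W^{i_n}_{t_n},\qquad S^\emptyset_t:=1,
\end{equation*}
and let $\tS^I_t$ be the corresponding iterated It{\^o} integral. Both are extended linearly in $I$. For $A\subseteq\N_0$ we define
\begin{equation*}
  \cL_A:=\spn\{S^I:|I|\in A\}\subseteq\cH^p_T.
\end{equation*}
By the shuffle identity, the product of elements of $\cL_{\{m\}}$ and $\cL_{\{n\}}$ lies in $\cL_{\{m+n\}}$.

Let $k(I)$ be the number of non-zero letters of $I$ and $w(I):=|I|-k(I)/2$. By Brownian scaling,
\begin{equation}\label{eq: scaling}
  (S^I_{\lambda t})_{I,t}\quad\text{and}\quad(\lambda^{w(I)}S^I_t)_{I,t}\quad\text{have the same law for every }\lambda>0.
\end{equation}

Let $\tau I$ be the sum of all words obtained from $I$ by replacing one pair of adjacent equal non-zero letters by the single letter $0$. A replacement creates no new pair of this kind. Hence $\tau^bI/b!$ is the sum over all ways of replacing $b$ disjoint pairs, and the It{\^o}--Stratonovich conversion formula (see \cite{BA} or \cite[Section~5.2]{KP}) reads
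\begin{equation}\label{eq: conversion}
  S^I_t=\sum_{b\ge0}\frac{1}{2^bb!}\tS_t^{\tau^bI}.
\end{equation}
If $I=0^{\alpha_0}j_10^{\alpha_1}\cdots j_k0^{\alpha_k}$ with non-zero letters $j_1,\ldots,j_k$, then
\begin{equation}\label{eq: kernel}
  \tS^I_t=\int_{0<t_1<\cdots<t_k<t}\prod_{i=0}^k\frac{s_i^{\alpha_i}}{\alpha_i!}\dd W^{j_1}_{t_1}\cdots\dd W^{j_k}_{t_k},
\end{equation}
where $s_i:=t_{i+1}-t_i$, with $t_0:=0$ and $t_{k+1}:=t$, are called the gaps. When $t$ varies, these are free variables, so the processes $\tS^I$ are linearly independent. By \eqref{eq: conversion}, so are the $S^I$. Every $U\in\cL_A$ therefore has a unique decomposition $U=\sum_{n\in A}U^{(n)}$ with $U^{(n)}\in\cL_{\{n\}}$.

\subsection{Essentials on the Wiener chaos}

We now work at time $t=1$. Let $\Delta_k:=\{0\le t_1\le\cdots\le t_k\le1\}$ carry the Lebesgue measure, where $\Delta_0$ is a point of mass one. We write $\Pol_n$ for the polynomials of degree at most $n$, with $\Pol_n:=\{0\}$ for $n<0$. Iterated It{\^o} integration identifies $L^2(\Delta_k;(\R^d)^{\otimes k})$ isometrically with the $k$-th Wiener chaos. Denote the orthogonal projection onto this chaos by $J_k$. Hypercontractivity \cite[Chapter~5]{Janson} gives
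\begin{equation}\label{eq: hyper}
  r^k\|J_kZ\|_2\le\|Z\|_p,\qquad\text{where } r:=\min\{1,\sqrt{p-1}\}.
\end{equation}

For $m\ge-1$, let $\cP_m\subseteq L^2(\cF_1)$ consist of the random variables whose $k$-th kernel has entries in $\Pol_{m-k}$ for every $k$. By \eqref{eq: kernel}, $\cP_m$ is spanned by the $\tS^I_1$ with $|I|\le m$, and it contains the $S^I_1$ with $|I|\le m$. The orthogonal projection $\Pi_m$ onto $\cP_m$ commutes with every $J_k$, and $\Pi_{-1}=0$. On $\cP:=\bigcup_m\cP_m$ we consider the number operator $K:=\sum_kkJ_k$.

\subsection{The trace operator}

We express $\tau$ in terms of kernels, in the spirit of Hu and Meyer \cite{HM}. Let $\pi$ be a set of $b$ disjoint pairs of consecutive elements of $\{1,\ldots,k+2b\}$. There are $\binom{k+b}{b}$ such sets. From a polynomial kernel $f$ of order $k+2b$ we obtain a kernel $T_\pi f$ of order $k$ by three operations:
\begin{enumerate}
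  \item[(T1)] in each pair, set the two tensor indices equal and sum over them;
  \item[(T2)] in each pair, set the two times equal, that is, restrict to a face $\Delta_{k+b}$ of $\Delta_{k+2b}$;
  \item[(T3)] integrate out these $b$ times.
\end{enumerate}
Applied to the kernel in \eqref{eq: kernel}, the first two operations give zero unless each pair consists of equal letters with no $0$ between them. The third one then turns each pair into the letter $0$. Taking $b=1$, we see that $\Tr\tS^I_1:=\tS_1^{\tau I}$ is a well-defined linear operator on $\cP$, which lowers the chaos order by two. For general $b$, we obtain:
\begin{equation}\label{eq: trace kernel}
  \text{if $J_{k+2b}Z$ has kernel $f$, then $J_k\Tr^bZ$ has kernel } b!\sum_\pi T_\pi f.
\end{equation}
Finally, set $D:=K+\Tr$. Then \eqref{eq: conversion} yields
\begin{equation}\label{eq: euler}
  DS^I_1=\sum_{b\ge0}\frac1{2^bb!}\Bigl((k(I)-2b)\tS_1^{\tau^bI}+\tS_1^{\tau^{b+1}I}\Bigr)=k(I)S^I_1.
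\end{equation}

\section{Estimates for lacunary signature functionals}\label{sec: estimates}

The levels of the signature are eigenspaces of an operator built from $D$. In this section we bound its powers, and then use polynomials in this operator to take a functional apart.

\subsection{A trace inequality}

On $\cP_m$ and in a fixed chaos, $\Tr$ is bounded by a multiple of $m$. This is the size of the eigenvalues that we want to separate, so the trace is not a small perturbation. What we shall use is the factor $m-l$ below: the trace is small if the level is only allowed to drop by a small fraction.

\begin{proposition}[Trace inequality]\label{prop: trace}
  Let $k,m\in\N_0$, $b\in\N$ and $-1\le l\le m$. Then every $Z\in\cP_m$ satisfies
  \begin{equation*}
    \|(1-\Pi_l)J_k\Tr^bZ\|_2\le\binom{k+b}{b}\bigl(2dm(m-l)\bigr)^{b/2}\|J_{k+2b}Z\|_2.
  \end{equation*}
\end{proposition}

\begin{proof}
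  The kernel $f$ of $J_{k+2b}Z$ has degree at most $n:=m-k-2b$, and we may assume $n\ge0$. Fix $\pi$, and let $g$ be the result of applying (T1) and (T2) to $f$. By the Cauchy--Schwarz inequality, (T1) increases the $L^2$-norm at most by the factor $d^{b/2}$. We apply Lemma~\ref{lem: restriction} to each entry, with $k+b$ in place of $k$ and with $\lambda:=l-k-b$. Since $n-\lambda+b=m-l$ and $2n+k+2b\le2m$, it gives
  \begin{equation*}
    \dist(g,\Pol_\lambda)^2\le\frac{(2dm(m-l))^b}{b!}\|f\|^2.
  \end{equation*}
  This also holds if $\lambda>n$, as the distance is then zero.

  The operation (T3) maps $\Pol_\lambda$ into $\Pol_{l-k}$. It integrates over fibres of volume $\prod_is_i^{b_i}/b_i!$, where $b_i$ is the number of pairs in the $i$-th gap of $\Delta_k$. By the multinomial theorem this volume is at most $1/b!$, so (T3) has norm at most $b!^{-1/2}$ on $L^2$. Hence
  \begin{equation*}
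    \dist(T_\pi f,\Pol_{l-k})\le\frac{(2dm(m-l))^{b/2}}{b!}\|f\|,
  \end{equation*}
  and the claim follows from \eqref{eq: trace kernel} by summing over $\pi$.
\end{proof}

\subsection{Level systems}

The next definition allows us to treat signatures with and without time extension together. We set $c_0:=\sqrt{2d}/r^2\ge1$.

\begin{definition}\label{def: system}
  Let $(\mu_k)_{k\in\N}$ be non-decreasing with $\mu_k\ge k$. A level system with rates $(\mu_k)$ consists of a vector space $\cU$, linear operators $\cN$ and $\Pi_l$, $l\ge-1$, on $\cU$, and seminorms $|\cdot|_1\le|\cdot|_2\le\cdots$ with the following properties.
  \begin{enumerate}
    \item[(i)] $\Pi_{-1}=0$ and $\Pi_l\Pi_m=\Pi_{\min\{l,m\}}$. Both $\Pi_l$ and $1-\Pi_l$ are contractions for every $|\cdot|_a$.
    \item[(ii)] For $a,b\in\N$, $m\in\N_0$, $-1\le l\le m$ and $u=\Pi_mu$,
    \begin{equation}\label{eq: system}
      |(1-\Pi_l)\cN^bu|_a\le\binom{a+b}{b}\Bigl(2\mu_{a+2b}+c_0\sqrt{m(m-l)}\Bigr)^b|u|_{a+2b}.
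    \end{equation}
  \end{enumerate}
  We say that $u\in\cU$ has level $n$ if $\Pi_nu=u$ and $\cN u=nu$.
\end{definition}

To obtain such a system from processes on $[0,1]$, we pass to logarithmic time. With $U=\sum_I\ell_IS^I$ we associate its profile
\begin{equation*}
  u(x):=\sum_I\ell_Ie^{-w(I)x}S^I_1\in\cP,\qquad x\in\R.
\end{equation*}
By \eqref{eq: scaling}, $u(x)$ has the law of $U_{e^{-x}}$. Thus, by Jensen's inequality,
\begin{equation}\label{eq: profile}
  \int_0^3\|u(x)\|_p\dd x\le e^3\Bigl(\int_0^\infty\|u(x)\|_p^pe^{-x}\dd x\Bigr)^{1/p}=e^3\|U\|_{\cH^p_1}.
\end{equation}
Let $(\mu_k)$ be positive and non-decreasing with $\sum_k1/\mu_k\le1$, which implies $\mu_k\ge k$. Let $\phi$ be the infinite convolution of the uniform densities on $[0,1]$, $[0,2/\mu_1]$, $[0,2/\mu_2],\ldots$; cf.\ \cite[Theorem~1.3.5]{Hor}. The derivative of the uniform density on $[0,2/\mu_k]$ is a measure of total variation $\mu_k$. Hence $\phi$ is a smooth probability density supported in $[0,3]$, and
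\begin{equation}\label{eq: phi}
  \|\phi^{(i)}\|_\infty\le\mu_1\cdots\mu_i,\qquad i\in\N_0.
\end{equation}

\begin{lemma}\label{lem: systems}
  \begin{enumerate}
    \item[(i)] Let $(\mu_k)$ and $\phi$ be as above, and let $\cU$ be the span of the functions $x\mapsto e^{-wx}Z$ with $w\ge0$ and $Z\in\cP$. With $\Pi_l$ and $D$ acting pointwise in $x$,
    \begin{equation*}
      \cN:=-\partial_x+\tfrac12D,\qquad |u|_a:=\max_{0\le i,k\le a}\frac{r^k}{\mu_1\cdots\mu_i}\Bigl\|J_k\int \partial_x^iu(x)\,\phi(x)\dd x\Bigr\|_2
    \end{equation*}
    define a level system with rates $(\mu_k)$. Profiles of elements of $\cL_{\{n\}}$ have level $n$, and the profile $u$ of any $U\in\cL_{\N_0}$ satisfies $\sup_a|u|_a\le e^3\|U\|_{\cH^p_1}$.
    \item[(ii)] The space $\cP$ with $\cN:=D$ and $|Z|_a:=\max_{0\le k\le a}r^k\|J_kZ\|_2$ is a level system with rates $\mu_k=k$. If $I$ does not contain the letter $0$, then $S^I_1$ has level $|I|$. Moreover, $\sup_a|Z|_a\le\|Z\|_p$.
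  \end{enumerate}
\end{lemma}

\begin{proof}
  In both cases, Definition~\ref{def: system}~(i) holds because the $\Pi_l$ are nested orthogonal projections commuting with the $J_k$. The statements on levels follow from \eqref{eq: euler}. The bounds on the seminorms follow from \eqref{eq: hyper}, combined in case (i) with integration by parts, \eqref{eq: phi} and \eqref{eq: profile}.

  To prove \eqref{eq: system} in case (i), we expand $\cN^b=(-\partial_x+\frac12\Tr+\frac12K)^b$ into $3^b$ products. Consider a product with $b_1$, $b_2$ and $b_3$ factors of the three kinds, and let $k\le a$. Followed by $J_k$, it equals $\partial_x^{b_1}J_k\Tr^{b_2}$ times a scalar of modulus at most $(a+2b)^{b_3}\le\mu_{a+2b}^{b_3}$. By Proposition~\ref{prop: trace}, its contribution to the left-hand side of \eqref{eq: system} is at most
  \begin{equation*}
    \binom{a+b}{b}\mu_{a+2b}^{b_1+b_3}\Bigl(r^{-2}\sqrt{2dm(m-l)}\Bigr)^{b_2}|u|_{a+2b}.
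  \end{equation*}
  Summing over all products gives \eqref{eq: system}. Case (ii) is the same without the derivatives.
\end{proof}

\subsection{Separation of levels}

In this subsection we work in an arbitrary level system. We fix, in this order, integers
\begin{equation*}
  L\ge(2^{15}c_0)^2,\quad \kappa\ge\log(2^{17}c_0^2),\quad\Lambda:=\kappa^L,\quad h\ge\log_{3/2}(2\Lambda),\quad\Gamma\ge8\log(2^{h+12}c_0\Lambda).
\end{equation*}
They depend only on $d$ and $p$, and $\kappa\ge5$, $\Gamma\ge6$.

For a polynomial $R(z)=\sum_bR_bz^b$ and $\sigma>0$ we use the submultiplicative norm $\|R\|_\sigma:=\sum_b|R_b|\sigma^b$. If $u=\Pi_mu$ and $\mu_{a+2b}\le m$, then \eqref{eq: system} with $l=-1$ gives
\begin{equation}\label{eq: crude}
  |\cN^bu|_a\le\binom{a+b}{b}(4c_0m)^b|u|_{a+2b}.
\end{equation}
For $\gamma\in(0,1]$ we have $\binom{a+b}b\le(1+\gamma)^{a+b}\gamma^{-b}\le e^{\gamma a}(2/\gamma)^b$. With $\gamma=1/(8\Lambda)$ it follows that
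\begin{equation}\label{eq: polynomial}
  |R(\cN)u|_a\le e^{a/(8\Lambda)}\|R\|_{64c_0\Lambda m}\,|u|_{a'}\quad\text{if } u=\Pi_mu,\ a+2\deg R\le a',\ \mu_{a'}\le m.
\end{equation}

The next lemma is the core of the argument. It says that a sum of few levels of comparable size is exponentially small in the low chaoses, relative to its size in the higher ones.

\begin{lemma}\label{lem: block}
  Let $m,a\in\N$ with $\mu_{\Lambda a}\le m/L$, and let $B\subseteq[m/4,m]$ be a set of at most $a$ integers. If $v=\sum_{n\in B}v_n$, where $v_n$ has level $n$, then
  \begin{equation*}
    |v|_a\le e^{-a}|v|_{\Lambda a}.
  \end{equation*}
\end{lemma}

\begin{proof}
  We may assume that $B=\{n_0,n_1,\ldots\}$ is not empty.

  \textit{Step~1.} For an arbitrary integer $a\ge|B|$, let $Q$ be the polynomial of degree less than $|B|$ which interpolates $z^{-a}$ on $B$, and set $R(z):=z^aQ(z)$. Then $R(\cN)v=v$, and $R$ only contains powers $z^b$ with $a\le b\le2a$. The $i$-th divided differences of $z^{-a}$ on $[m/4,m]$ are bounded by $\binom{a+i-1}{i}(4/m)^{a+i}$, and $\|\prod_{j<i}(z-n_j)\|_m\le(2m)^i$. Newton's interpolation formula therefore yields
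  \begin{equation}\label{eq: R}
    \|R\|_m\le\sum_{i<a}\binom{a+i-1}{i}4^a8^i\le32^a\binom{2a-1}{a-1}\le2^{7a}.
  \end{equation}

  \textit{Step~2.} The hypothesis implies $m\ge L$. Set $l_i:=\max\{-1,m-i\lceil(m+1)/L\rceil\}$, so that $l_0=m$, $l_L=-1$ and $l_i-l_{i+1}\le2m/L$. We show by induction on $i=0,\ldots,L$ that
  \begin{equation}\label{eq: layers}
    |(1-\Pi_{l_i})v|_a\le e^{-a}|v|_{\kappa^ia}\qquad\text{for all } a\ge|B|\text{ with }\mu_{\kappa^ia}\le m/L.
  \end{equation}
  The case $i=L$ is the assertion, and for $i=0$ the left-hand side vanishes.

  Assume \eqref{eq: layers} for some $i<L$, and let $a\ge|B|$ satisfy $\mu_{\kappa^{i+1}a}\le m/L$. Take $R$ from Step~1 and split $v=v'+v''$ with $v':=\Pi_{l_i}v$. For $a\le b\le2a$ we have $\binom{a+b}b\le2^{3a}$ and $a+2b\le\kappa a$. Moreover, $2m/L+c_0m\sqrt{2/L}\le2^{-13}m$. Hence \eqref{eq: system}, with $(l_i,l_{i+1})$ in place of $(m,l)$, and \eqref{eq: R} give
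  \begin{equation*}
    |(1-\Pi_{l_{i+1}})R(\cN)v'|_a\le2^{3a}\,2^{7a}\,2^{-13a}|v'|_{\kappa a}\le8^{-a}|v|_{\kappa a}.
  \end{equation*}
  (If $l_i=-1$, then $v'=0$.) For $v''$ we use \eqref{eq: crude}, and then the induction hypothesis with $\kappa a$ in place of $a$:
  \begin{equation*}
    |R(\cN)v''|_a\le2^{3a}\,2^{7a}(4c_0)^{2a}|v''|_{\kappa a}\le(2^{14}c_0^2e^{-\kappa})^a|v|_{\kappa^{i+1}a}\le8^{-a}|v|_{\kappa^{i+1}a}.
  \end{equation*}
  Since $v=R(\cN)v'+R(\cN)v''$ and $2\cdot8^{-a}\le e^{-a}$, this proves \eqref{eq: layers} for $i+1$.
\end{proof}

We now combine the dyadic blocks. For $A\subseteq\N_0$ let $\rho(x):=|A\cap[0,x]|$.

\begin{proposition}[Separation of levels]\label{prop: separation}
  Let $A\subseteq\N_0$ and $j_0\in\N_0$. Suppose that there are integers $(a_j)_{j\ge j_0}$ with
  \begin{equation}\label{eq: conditions}
    a_j\ge\Gamma\bigl(1+\rho(2^{j+h+2})\bigr),\qquad a_{j+1}\ge\tfrac32a_j,\qquad\mu_{2\Lambda a_j}\le2^j/L.
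  \end{equation}
  Let $u=\sum_{n\in A}u_n$ be a finite sum in which $u_n$ has level $n$, and let $X:=\sup_a|u|_a<\infty$. Then:
  \begin{enumerate}
    \item[(i)] $|(1-\Pi_{2^{j_0+1}})u|_{a_{j_0}}\le3e^{-a_{j_0}/2}X$.
    \item[(ii)] For all $n\in A$ and $a\in\N$ we have $|u_n|_a\le CX$, where $C$ does not depend on $u$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  \textit{Step~1.} We choose points at which to cut. Fix $i\ge j_0$ and write $\omega(z):=\prod(z-n)$, where the product runs over the $g:=\rho(2^{i+h+1})$ elements of $A\cap[0,2^{i+h+1}]$. The mean of $x\mapsto\log|x-n|$ over an interval of length $2^i$ is at least $\log(2^i/(2e))$. So there is a non-integer $N_i\in(2^i,2^{i+1})$ with $|\omega(N_i)|\ge(2^i/6)^g$. As the zeros of $\omega$ are non-negative, the same bound holds on the whole circle $|\zeta|=N_i$. Define
  \begin{equation*}
    E_i(z):=\frac1{2\pi\mathrm i}\oint_{|\zeta|=N_i}\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,\frac{\dd\zeta}{\omega(\zeta)}.
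  \end{equation*}
  This is a real polynomial of degree at most $g$. At a zero $n$ of $\omega$ it equals $1$ if $n<N_i$, and $0$ otherwise. The difference quotient is a sum of $g$ products of $g-1$ factors of the form $\zeta-n$ or $z-n$. For $\sigma:=64c_0\Lambda2^{i+h+1}$ we thus get
  \begin{equation}\label{eq: E}
    \|E_i\|_\sigma\le N_i\,g(2\sigma)^{g-1}(6/2^i)^g\le(24\sigma/2^i)^g\le e^{\Gamma g/8}.
  \end{equation}
  Set $u^{[i]}:=\sum_{n<N_i}u_n$ and $v^{[i]}:=u^{[i+1]}-u^{[i]}$. Since $N_{i+h}<2^{i+h+1}$, we have $u^{[i]}=E_i(\cN)u^{[i+h]}$.

  \textit{Step~2.} We prove by downward induction that
  \begin{equation}\label{eq: blocks}
    |v^{[j]}|_{a_j}\le e^{-a_j/2}X,\qquad j\ge j_0.
  \end{equation}
  For large $j$ we have $v^{[j]}=0$. Assume \eqref{eq: blocks} for all indices greater than $j$. The $a_i$ are strictly increasing integers and at least $6$. So, for $i>j$,
  \begin{equation}\label{eq: tail}
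    |u-u^{[i]}|_{a_i}\le\sum_{i'\ge i}e^{-a_{i'}/2}X\le3e^{-a_i/2}X,\qquad\text{and hence}\qquad|u^{[i]}|_{a_i}\le2X.
  \end{equation}
  Let $i\in\{j,j+1\}$. By \eqref{eq: conditions}, the number $g$ from Step~1 is at most $a_j/\Gamma$, and $\Lambda a_j+2g\le2\Lambda a_j\le a_{i+h}$. We apply \eqref{eq: polynomial} with $m=2^{i+h+1}$, $a=\Lambda a_j$ and $a'=2\Lambda a_j$. Together with \eqref{eq: E} and \eqref{eq: tail}, it yields
  \begin{equation*}
    |u^{[i]}|_{\Lambda a_j}\le e^{a_j/8}e^{a_j/8}|u^{[i+h]}|_{a_{i+h}}\le2e^{a_j/4}X.
  \end{equation*}
  The block $v^{[j]}$ consists of at most $a_j$ levels in $[2^j,2^{j+2}]$. Lemma~\ref{lem: block} with $m=2^{j+2}$ now gives
  \begin{equation*}
    |v^{[j]}|_{a_j}\le e^{-a_j}|v^{[j]}|_{\Lambda a_j}\le4e^{-3a_j/4}X\le e^{-a_j/2}X.
  \end{equation*}
  This proves \eqref{eq: blocks}, and with it \eqref{eq: tail} for all $i\ge j_0$.

  \textit{Step~3.} Since $1-\Pi_{2^{j_0+1}}$ annihilates $u^{[j_0]}$, assertion (i) follows from \eqref{eq: tail}. For (ii), choose $j\ge j_0$ with $2^j>n$ and $a_j\ge2a$. Let $R$ be the Lagrange polynomial on $A\cap[0,2^{j+1}]$ which equals $1$ at $n$ and $0$ at the other nodes. Then $u_n=R(\cN)u^{[j]}$ and $a+2\deg R\le a_j$, so (ii) follows from \eqref{eq: polynomial} and \eqref{eq: tail}.
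\end{proof}

We shall use one family of sequences. Given $M\in\N$ and $j_0\in\N_0$, set
\begin{equation}\label{eq: sequence}
  \beta_j:=\Gamma\bigl(M+\rho(2^{j+h+2})\bigr),\qquad a_{j_0}:=\beta_{j_0},\qquad a_{j+1}:=\lceil\tfrac32a_j\rceil+\beta_{j+1}.
\end{equation}
The first two conditions in \eqref{eq: conditions} hold, and $2^{-j}a_j\le2\sum_{i=j_0}^j(3/4)^{j-i}2^{-i}\beta_i$. Therefore,
\begin{equation}\label{eq: sum and sup}
  \sum_{j\ge j_0}2^{-j}a_j\le8\sum_{j\ge j_0}2^{-j}\beta_j,\qquad\sup_{j\ge j_0}2^{-j}a_j\le8\sup_{j\ge j_0}2^{-j}\beta_j.
\end{equation}
The first inequality will lead to condition \eqref{eq: muntz}, and the second one to a density condition.

\section{Approximation properties of lacunary functionals on Brownian signatures}\label{sec: approx}

We apply Proposition~\ref{prop: separation} to the two systems of Lemma~\ref{lem: systems}. Throughout this section, $c_*:=(2^{h+7}\Gamma\Lambda L)^{-1}$, which depends only on $d$ and $p$, and $q$ is the exponent conjugate to $p$.

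\subsection{Non-anticipative functionals}

We first construct the rates.

\begin{lemma}\label{lem: rates}
  Let $A\subseteq\N_0$, $M\in\N$ and $N=2^{j_0}$ satisfy
  \begin{equation}\label{eq: smallness}
    \frac MN+\sum_{n\in A}\frac1{\max\{n,N\}}\le c_*.
  \end{equation}
  Then there is a positive non-decreasing sequence $(\mu_k)$ with $\sum_k1/\mu_k\le1$ for which the integers \eqref{eq: sequence} satisfy \eqref{eq: conditions}.
\end{lemma}

\begin{proof}
  An element $n\in A$ contributes to $\rho(2^{j+h+2})$ only if $2^j\ge2^{-h-2}n$. Exchanging the order of summation gives $\sum_{j\ge j_0}2^{-j}\beta_j\le2^{h+3}\Gamma c_*$. By \eqref{eq: sum and sup}, $\sum_{j\ge j_0}2^{-j}a_j\le1/(2\Lambda L)$. Let $\mu_k:=2^j/L$, where $j\ge j_0$ is minimal with $k\le2\Lambda a_j$. Then $\mu_{2\Lambda a_j}\le2^j/L$ and $\sum_k1/\mu_k\le\sum_{j\ge j_0}2\Lambda La_j2^{-j}\le1$.
\end{proof}

\begin{proposition}[Stability of the coefficients]\label{prop: stability}
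  Suppose that $\sum_{n\in A\setminus\{0\}}1/n<\infty$. For every $n\in A$ there is a constant $C=C(A,n,d,p)$ such that
  \begin{equation*}
    \|U^{(n)}\|_{\cH^p_T}\le C\|U\|_{\cH^p_T}\qquad\text{for all } U\in\cL_A\text{ and all } T>0.
  \end{equation*}
\end{proposition}

\begin{proof}
  The scaling \eqref{eq: scaling} multiplies each coordinate by a constant and so preserves levels. Hence we may take $T=1$. By dominated convergence, \eqref{eq: smallness} holds with $M=1$ for large $N$. Let $u_n$ be the profile of $U^{(n)}$. Lemma~\ref{lem: rates}, Lemma~\ref{lem: systems}~(i) and Proposition~\ref{prop: separation}~(ii) give $|u_n|_{n+1}\le C\|U\|_{\cH^p_1}$.

  As $\cL_{\{n\}}$ is finite-dimensional, it remains to check that $|u_n|_{n+1}=0$ implies $U^{(n)}=0$. Write $u_n(x)=\sum_{k=0}^ne^{-w_kx}Z_k$ with $w_k:=n-k/2$ and $Z_k\in\cP_n$. If $|u_n|_{n+1}=0$, then
  \begin{equation*}
    \sum_{k=0}^n(-w_k)^i\Bigl(\int e^{-w_kx}\phi(x)\dd x\Bigr)Z_k=0,\qquad i=0,\ldots,n.
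  \end{equation*}
  The $w_k$ are distinct and the integrals are positive. So all $Z_k$ vanish, and $U^{(n)}=0$.
\end{proof}

Because the constant does not depend on $T$, limits inherit the gaps of $A$.

\begin{corollary}\label{cor: gaps}
  Suppose that $\sum_{n\in A\setminus\{0\}}1/n<\infty$, and let $Y$ belong to the closure of $\cL_A$ in $\cH^p_T$. Assume that there are $y_I\in\R$ such that, for every $m\in\N_0$,
  \begin{equation}\label{eq: taylor}
    \Bigl\|Y_t-\sum_{|I|\le m}y_IS^I_t\Bigr\|_p=O(t^{(m+1)/2})\qquad\text{as } t\to0.
  \end{equation}
  Then $y_I=0$ whenever $|I|\notin A$.
\end{corollary}

\begin{proof}
  Let $n\notin A$ and $V:=\sum_{|I|\le2n}y_IS^I$. For $U\in\cL_A$ we have $(V-U)^{(n)}=V^{(n)}$. We apply Proposition~\ref{prop: stability} to $A\cup\{0,\ldots,2n\}$ on a horizon $\delta\le T$ and let $U$ tend to $Y$. This gives
  \begin{equation*}
    \|V^{(n)}\|_{\cH^p_\delta}\le C\|V-Y\|_{\cH^p_\delta}=O(\delta^{n+1/2+1/p})\qquad\text{as }\delta\to0.
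  \end{equation*}
  By \eqref{eq: scaling}, $\|V^{(n)}_t\|_p=\|\sum_{k=0}^nt^{n-k/2}Z_k\|_p$ for some $Z_k\in\cP_n$. If $V^{(n)}\ne0$, this is bounded below by a positive multiple of $t^n$ for small $t$, which contradicts the last display. Hence $V^{(n)}=0$, and its coefficients vanish by linear independence.
\end{proof}

Condition \eqref{eq: taylor} is the usual stochastic Taylor expansion. It holds for the components of the solution to a Stratonovich equation whose vector fields are smooth and bounded with bounded derivatives; see \cite[Chapter~5]{KP}. We can now prove the main result.

\begin{theorem}[M{\"u}ntz--Sz{\'a}sz theorem on $\cH^p_T$]\label{thm: muntz}
  Let $d\in\N$, $1<p<\infty$, $T>0$ and $A\subseteq\N_0$. The following are equivalent:
  \begin{enumerate}
    \item[(i)] $\cL_A$ is dense in $\cH^p_T$;
    \item[(ii)] the geometric Brownian motion $(\exp(W^1_t))_{t\in[0,T]}$ belongs to the closure of $\cL_A$ in $\cH^p_T$;
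    \item[(iii)] $\sum_{n\in A\setminus\{0\}}1/n=\infty$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Clearly (i) implies (ii). By Taylor's formula, $\exp(W^1)$ satisfies \eqref{eq: taylor} with $y_I=1$ for the words $I=1\cdots1$ of every length, and $y_I=0$ otherwise. If (ii) holds and the sum in (iii) converges, Corollary~\ref{cor: gaps} gives $A=\N_0$, which is absurd. So (ii) implies (iii).

  Assume (iii), and let $G\in\cH^q_T$ annihilate $\cL_A$. Fix a word $I$. By the shuffle identity, $t^{n-|I|}S^I_t$ lies in $\cL_{\{n\}}$ for $n>|I|$. Hence
  \begin{equation*}
    \int_0^Tt^{n-|I|}\,\E[G_tS^I_t]\dd t=0,\qquad n\in A,\ n>|I|.
  \end{equation*}
  By the classical M{\"u}ntz theorem \cite[Section~4.2]{BE}, powers with distinct positive integer exponents whose reciprocals have a divergent sum are total in $L^p([0,T])$. So, for almost every $t$, the random variable $G_t\in L^q(\cF_t)$ annihilates all $S^I_t$. In particular, it annihilates all polynomials in the Gaussian variables $\int_0^ts^j\dd W^i_s$. These variables generate $\cF_t$, so their polynomials are dense in $L^p(\cF_t)$; see \cite[Theorem~2.11]{Janson}. Thus $G=0$, which proves (i).
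\end{proof}

The necessity of (iii) is not a formal consequence of the grading. It fails for a Gaussian process which differs from Brownian motion only by a deterministic component.

\begin{example}\label{ex: second clock}
  Replace $(t,W_t)$ by $(t,W_t,t^2)$, and let $A$ be any infinite set. By the shuffle identity, the span of level $n$ of the new signature contains $t^jS^I_t$ for all integers $j$ with $n-|I|\le j\le2(n-|I|)$. For $n>|I|$, the reciprocals of these exponents add up to at least $\log2$. So their union over $n\in A$ has a divergent sum of reciprocals, and the last part of the preceding proof shows that the levels in $A$ span a dense subspace of $\cH^p_T$.
\end{example}

\subsection{Signatures without time extension}

For $A\subseteq\N_0$, let $\cL^\circ_A(T)\subseteq L^p(\cF_T)$ be the span of the random variables $S^I_T$, where $|I|\in A$ and $I$ does not contain the letter $0$. For $d\ge2$, the space $\cL^\circ_{\N_0}(T)$ is dense in $L^p(\cF_T)$. Indeed, it is dense among the $p$-integrable functions of the signature by \cite[Theorem~2.4]{CFL}, and the signature generates $\cF_T$ by \cite{LQ}.

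\begin{theorem}[Density condition without time extension]\label{thm: no time}
  Let $d\in\N$, $1<p<\infty$ and $T>0$.
  \begin{enumerate}
    \item[(i)] If $\limsup_{x\to\infty}|A\cap[0,x]|/x<c_*$, then $\cL^\circ_A(T)$ is not dense in $L^p(\cF_T)$. Its closure contains no non-zero element of $\cL^\circ_{\{n\}}(T)$ with $n\notin A$.
    \item[(ii)] If $d\ge2$ and $A=\N_0\setminus\{3,6,9,\ldots\}$, then $\cL^\circ_A(T)$ is dense in $L^p(\cF_T)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  By scaling, we may take $T=1$.

  \emph{(i):} Fix $n\notin A$, and define \eqref{eq: sequence} for the set $A\cup\{n\}$ with $M=1$. If $j_0$ is large, then $2^{-j}\beta_j\le2^{h+2}\Gamma c_*$ for all $j\ge j_0$. By \eqref{eq: sum and sup}, $2\Lambda a_j\le2^j/L$, so \eqref{eq: conditions} holds with $\mu_k=k$. Let $Z\in\cL^\circ_{\{n\}}(1)$ be non-zero. Lemma~\ref{lem: systems}~(ii) and Proposition~\ref{prop: separation}~(ii) yield
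  \begin{equation*}
    0<|Z|_{n+1}\le C\|Z-Z'\|_p\qquad\text{for all } Z'\in\cL^\circ_A(1).
  \end{equation*}

  \emph{(ii):} We use unitary developments, as in \cite{CL,CFL}. Let $G\in L^q(\cF_1)$ annihilate $\cL_A^\circ(1)$. For skew-Hermitian matrices $B_1,\ldots,B_d$ of equal size, consider
  \begin{equation*}
    F(z):=\sum_{n\ge0}z^n\sum_{I=i_1\cdots i_n}\E[GS^I_1]\,B_{i_1}\cdots B_{i_n},
  \end{equation*}
  where the letters range over $1,\ldots,d$. The standard bound $\|S^I_1\|_p\le C^{|I|}/\sqrt{|I|!}$ (see, e.g., \cite[Proposition~2.6]{ABPR}) shows that $F$ is entire of order at most $2$. For real $z$, $F(z)$ is the expectation of $G$ times the development of $W$ along the $zB_i$, which is a unitary matrix. So $F$ is bounded on $\R$.

  By the assumption on $G$, we have $F(z)=\widetilde F(z^3)$, where $\widetilde F$ is entire of order at most $2/3$, is bounded on $\R$, and vanishes at $0$. The Phragm{\'e}n--Lindel{\"o}f principle in the upper and lower half-planes and Liouville's theorem give $\widetilde F=0$. Hence the coefficient of $z^n$ in $F$ vanishes for all skew-Hermitian matrices and, by complexification, for all matrices. Given $I=i_1\cdots i_n$, let $B_i$ be the matrix of size $n+1$ with entry $1$ at the positions $(j,j+1)$ with $i_j=i$, and $0$ elsewhere. The entry $(1,n+1)$ of that coefficient is then $\E[GS^I_1]$. Thus $G$ annihilates $\cL^\circ_{\N_0}(1)$, and $G=0$.
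\end{proof}

\subsection{Sparse approximation of Riemann--Liouville processes}

Condition \eqref{eq: smallness} can be met uniformly over all sets with $M$ elements. This yields lower bounds even when the levels are chosen depending on the target. We illustrate this with the process underlying rough volatility models,
\begin{equation*}
  Y^H_t:=\int_0^t(t-s)^{H-1/2}\dd W^1_s.
\end{equation*}

\begin{theorem}[Best $M$-level approximation]\label{thm: sparse}
  Let $d\in\N$, $1<p<\infty$, $T>0$ and $H\in(0,1)\setminus\{\frac12\}$. There are $c,C>0$, depending on $d,p,T,H$, such that
  \begin{equation*}
    cM^{-2H}\le\inf_{|A|\le M}\ \inf_{U\in\cL_A}\|Y^H-U\|_{\cH^p_T}\le CM^{-2H},\qquad M\in\N.
  \end{equation*}
  The same bounds hold for the infimum over linear combinations of at most $M$ coordinates $S^I$.
\end{theorem}

\begin{proof}
  By scaling, let $T=1$. The classical formula for the distance of a power from a M{\"u}ntz space \cite[Section~4.2]{BE} gives, for $n\in\N$,
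  \begin{equation*}
    \delta_n:=\|(1-\Pi_n)Y^H_1\|_2=\dist_{L^2([0,1])}(s^{H-1/2},\Pol_{n-1})=\frac1{\sqrt{2H}}\prod_{j=0}^{n-1}\frac{|j+\frac12-H|}{j+\frac12+H}.
  \end{equation*}
  Hence $\delta_n$ lies between two positive multiples of $n^{-2H}$. If $Q\in\Pol_{M-1}$ attains the distance $\delta_M$, then $\int_0^tQ(t-s)\dd W^1_s$ is a combination of the $M$ coordinates with words $10^j$, $0\le j<M$. At every time $t\le1$ the error is a centred Gaussian variable of variance at most $\delta_M^2$. This proves both upper bounds.

  Let now $|A|\le M$ and $U\in\cL_A$, with profile $u$, and set $\epsilon:=\|Y^H-U\|_{\cH^p_1}$. Choose $N=2^{j_0}\in[2M/c_*,4M/c_*]$. Then \eqref{eq: smallness} holds and $a_{j_0}\ge6M$. By Lemma~\ref{lem: rates}, Lemma~\ref{lem: systems}~(i) and Proposition~\ref{prop: separation}~(i),
  \begin{equation*}
    r\Bigl\|(1-\Pi_{2N})J_1\int u(x)\phi(x)\dd x\Bigr\|_2\le3e^{3-3M}\bigl(\|Y^H\|_{\cH^p_1}+\epsilon\bigr).
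  \end{equation*}
  By Brownian scaling, $e^{-Hx}Y^H_1-u(x)$ has the law of $(Y^H-U)_{e^{-x}}$. Arguing as for \eqref{eq: profile}, and using \eqref{eq: hyper} and $\phi\le1$, we get
  \begin{equation*}
    r\Bigl\|J_1\int\bigl(e^{-Hx}Y^H_1-u(x)\bigr)\phi(x)\dd x\Bigr\|_2\le e^3\epsilon.
  \end{equation*}
  Since $\int e^{-Hx}\phi(x)\dd x\ge e^{-3}$, the two estimates combine to
  \begin{equation*}
    re^{-3}\delta_{2N}\le e^3\epsilon+3e^{3-3M}\bigl(\|Y^H\|_{\cH^p_1}+\epsilon\bigr).
  \end{equation*}
  This gives the lower bound for large $M$, and then for all $M$, as the infimum is non-increasing in $M$. Finally, $M$ coordinates occupy at most $M$ levels.
\end{proof}

\begin{remark}
  Our lower bounds do not cover $p=1$, where \eqref{eq: hyper} degenerates, nor signatures of fractional Brownian motion, whose chaos kernels are not polynomial. The constant $c_*$ is very small, and we do not determine the critical density in Theorem~\ref{thm: no time}.
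\end{remark}

\appendix
\section{Auxiliary result on polynomials on a simplex}\label{sec: appendix}

The following estimate is related to the inverse trace inequality of Warburton and Hesthaven \cite{WH}, which concerns faces of codimension one. We need arbitrary codimension, and a gain for the components of the restriction whose degree is nearly maximal.

\begin{lemma}\label{lem: restriction}
  Let $k,b\in\N$, $n\in\N_0$, and let $f\in\Pol_n$ on $\Delta_{k+b}$. Let $g$ be the restriction of $f$ to a face on which $b$ given gaps vanish, identified with $\Delta_k$. For every integer $\lambda\le n$,
  \begin{equation*}
    \dist_{L^2(\Delta_k)}(g,\Pol_\lambda)^2\le\frac{(n-\lambda+b)^b(2n+k+b)^b}{b!}\|f\|^2_{L^2(\Delta_{k+b})}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $y$ be the sum of the $b$ given gaps. Write these gaps as $y\eta$ and the other $k+1$ gaps as $(1-y)\xi$, where $\eta$ and $\xi$ are the gap vectors of points in $\Delta_{b-1}$ and $\Delta_k$. The Lebesgue measure becomes $y^{b-1}(1-y)^k\dd y\dd\eta\dd\xi$, and $\Delta_{b-1}$ has volume $1/(b-1)!$. Let $\bar f(y,\xi)$ be the average of $f$ over $\eta$. Then $\bar f(0,\cdot)=g$. Expanding $f$ in monomials of the gaps shows that $\bar f$ is a linear combination of terms $y^i(1-y)^jP(\xi)$ with $P\in\Pol_j$ and $i+j\le n$.

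  Let $(\psi_\alpha)$ be an orthonormal basis of $L^2(\Delta_k)$ consisting of polynomials, where $\psi_\alpha$ has degree $\nu_\alpha$ and is orthogonal to $\Pol_{\nu_\alpha-1}$. Only terms with $j\ge\nu_\alpha$ contribute to $\langle\bar f(y,\cdot),\psi_\alpha\rangle$. Therefore
  \begin{equation*}
    \langle\bar f(y,\cdot),\psi_\alpha\rangle=(1-y)^{\nu_\alpha}P_\alpha(y),\qquad P_\alpha\in\Pol_{n-\nu_\alpha},\qquad P_\alpha(0)=\langle g,\psi_\alpha\rangle.
  \end{equation*}
  By Jensen's inequality and Parseval's identity,
  \begin{equation}\label{eq: parseval}
    \sum_\alpha\int_0^1P_\alpha(y)^2\,\frac{y^{b-1}(1-y)^{k+2\nu_\alpha}}{(b-1)!}\dd y\le\|f\|^2_{L^2(\Delta_{k+b})}.
  \end{equation}
  The value of the Christoffel--Darboux kernel of the Jacobi polynomials at an endpoint \cite[(4.5.3) and (4.1.1)]{Szego} gives, for $N,\beta\in\N_0$ and $P\in\Pol_N$,
  \begin{equation*}
    P(0)^2\le\binom{N+b}{b}\frac{(N+\beta+b)!}{(N+\beta)!}\int_0^1P(y)^2\,\frac{y^{b-1}(1-y)^\beta}{(b-1)!}\dd y.
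  \end{equation*}
  We use this with $N=n-\nu_\alpha$ and $\beta=k+2\nu_\alpha$. For $\lambda<\nu_\alpha\le n$, the constant is at most $(n-\lambda+b)^b(2n+k+b)^b/b!$. The squared distance of $g$ from $\Pol_\lambda$ is the sum of $P_\alpha(0)^2$ over these $\alpha$, so the claim follows from \eqref{eq: parseval}.
\end{proof}

\end{document}
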